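\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{An Optimal Pairs-Trading Rule under a Margin Call on Accumulated Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated pairs trading when losses are limited by a margin call on the trader's account. The spread is an Ornstein--Uhlenbeck process, the trader is either flat or long one unit, and each transaction carries a fixed cost. She maximizes expected discounted profit and must stop for good when her equity is exhausted. This is a degenerate two-dimensional switching problem. We prove, for all parameter values, that a trader who starts flat and acts optimally never takes a loss voluntarily: every position ends with a net profit or with the margin call. When the spread starts at or above its mean, an optimal rule is therefore a deterministic sequence of buying and selling levels. The sequence maximizes an explicit series and converges to the thresholds of the unconstrained problem. For fixed initial equity and a vanishing discount rate, we find the stop-loss level that results from the first purchase and the asymptotic probability of a margin call before an exponential horizon. The flat start is essential. For moderate costs and small discount rates, there are inherited positions for which a voluntary stop-loss is optimal.
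\end{abstract}

\section{Introduction}

A pairs trader buys one stock and shorts a related one when their prices have drifted apart, and unwinds the position when the gap closes. See Gatev et al.\ \cite{GGR} for the history and performance of the strategy. Its main danger is that the gap widens first and the trader runs out of capital, a point stressed by Shleifer and Vishny \cite{SV}. This paper asks whether a trader in that danger should close a losing position before her broker closes it.

With unlimited capital the timing problem is well understood. Zhang and Zhang \cite{ZZ} obtained a buy-low, sell-high rule for a mean-reverting asset. Zervos et al.\ \cite{ZJA} treated general one-dimensional diffusions, and Ngo and Pham \cite{NP} allowed both long and short positions in the spread.

Song and Zhang \cite{SZ} raised the question of how losses should be cut in this setting, with the margin call as their leading example. They modeled it by a given level $M$ of the spread at which trading ends, and gave sufficient conditions for a three-threshold rule to be optimal. A given stop-loss level also appears in Ekstr\"om et al.\ \cite{ELT} and Larsson et al.\ \cite{LLW} for a single liquidation, in Leung and Li \cite{LL} for one round trip, and in Baviera and Santagostino Baldi \cite{BB} and Liu et al.\ \cite{LWZ} for pairs trading with loss cutting in other formulations. Lipton and L\'opez de Prado \cite{LP} optimized a Sharpe ratio numerically over constant exit levels. Kaminski and Lo \cite{KL} measured the effect of prescribed stop-loss rules on expected returns.

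A margin call, however, is triggered by the account. The level of the spread at which it occurs depends on the entry price and on all earlier gains, losses and fees. Once this is taken into account, there is a real case for cutting losses early. A margin call destroys all future profits, so even a risk-neutral trader has reason to protect her equity, as in Radner and Shepp \cite{RS}. By selling, she can also wait for a wider spread and buy again with the margin call further away. In models with divisible positions and concave utility, convergence traders do limit or unwind their positions to protect capital; see Xiong \cite{X} and Liu and Longstaff \cite{LiuL}. To our knowledge, the switching problem of \cite{SZ} has not been solved with a margin call on the account.

In this paper we keep the market of \cite{SZ}: an Ornstein--Uhlenbeck spread, one indivisible long position, a fixed cost per transaction and a risk-neutral trader. We add equity as a second state variable and maximize the expected discounted profit and loss. The results are as follows.

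\begin{itemize}
\item For all parameter values, every optimal strategy of a trader who starts flat closes each position at a net profit or at the margin call (Theorem~\ref{main}). Any fixed, entry-based, trailing or timed stop that realizes a loss before the margin call, with positive probability, is strictly suboptimal.
\item If, in addition, the spread starts at or above its mean, the problem reduces to maximizing an explicit series over deterministic sequences of levels. An optimal sequence converges to the unconstrained thresholds, and it avoids the margin call forever with positive probability (Theorem~\ref{ladder}).
\item Suppose the spread starts at its mean and the initial equity is fixed. As the discount rate tends to zero, the first purchase places the margin call at an explicit level that does not depend on that equity, up to a vanishing error (Theorem~\ref{patient}).
\item For moderate costs and small discount rates, some inherited positions should be protected by a voluntary stop-loss (Theorem~\ref{inherit}).
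\end{itemize}

The last result shows that the first cannot be proved by looking at the selling decision alone. Positions that need a stop-loss exist, but they are never worth opening. The proof compares each sale with the purchase that follows it. The comparison shows that a trade with a voluntary stop-loss would be improved by shifting its entry and both exits downward by the same amount.

Our tools include the concave characterization of one-dimensional stopping problems in Dayanik and Karatzas \cite{DK} and induction on the number of switches, as in Carmona and Ludkovski \cite{CL}. One step applies the generator of one regime to the equation of the other, in the spirit of Mandelbaum et al.\ \cite{MSV}.

We state the problem in \S2 and analyze the value functions in \S3. The optimal rule is derived in \S4. Small discount rates are treated in \S5, and \S6 concludes.

\section{Problem Formulation}

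The spread satisfies
\[
dZ_t=a(b-Z_t)\,dt+\sigma\,dB_t,\qquad Z_0=z,
\]
where $a,\sigma>0$ and $B$ is a standard Brownian motion. A strategy is a sequence of stopping times $\tau^b_1\le\tau^s_1\le\tau^b_2\le\cdots$ in $[0,\infty]$ tending to infinity. One unit of $Z$ is bought at $\tau^b_j$ and sold at $\tau^s_j$. Let $\xi_t\in\{0,1\}$ be the position. If the initial position is $i=1$, the sequence starts with a sale.

Each transaction costs $K>0$. Put $k=2K$. The \emph{equity} $Y_t$ is the liquidation value of the account in excess of a fixed maintenance requirement. A purchase lowers it by $k$ and a sale leaves it unchanged, so
\[
Y_t=y+\int_0^t\xi_r\,dZ_r-k\,\#\{j:\tau^b_j\le t\}.
\]
A purchase is allowed only when the equity exceeds $k$. The \emph{margin call} occurs at $\zeta=\inf\{t:Y_t=0\}$. The position is then sold and trading ends. Thus a purchase at $x$ with equity $y$ has the \emph{margin level} $m=x+k-y$, and $Y_t=Z_t-m$ while it is held.

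Given $\rho>0$, the reward of a strategy is
\begin{equation}\label{J}
J=E\int_{[0,\infty)}e^{-\rho t}dY_t
=E\Big[\int_0^\infty e^{-\rho t}\xi_t\,a(b-Z_t)\,dt-k\sum_je^{-\rho\tau^b_j}\Big].
\end{equation}
Let $V_i(z,y)$ be its supremum when the initial position is $i$.

\begin{rem}
Integration by parts gives $J=EY_T-y$, where $T$ is an independent exponential time of rate $\rho$. One may regard $T$ as the date on which the pair is retired. The reward in \cite{SZ} discounts the cash flows at the trading dates, which adds a carrying charge at rate $\rho(Z_t-K)$ on an open position. Our account neither earns nor pays interest, so this charge is absent from (\ref{J}).
\end{rem}

\begin{rem}
We will see that $V_0(z,\cdot)$ vanishes on $[0,k]$ and is positive and bounded on $(k,\infty)$. It is therefore neither concave nor convex.
\end{rem}

From now on we measure the spread from $b$, money in units of $\sigma/\sqrt a$, and time in units of $1/a$. Then $a=\sigma=1$ and $b=0$, while $k$ and $\rho$ stand for $2K\sqrt a/\sigma$ and $\rho/a$. The generator is $\A=\frac12\partial_z^2-z\partial_z$.

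\section{Properties of the Value Functions}

In this section we locate the points at which it is optimal to trade. The increasing and decreasing solutions of $\A\phi=\rho\phi$ are
\[
\phi_1(z)=\phi_2(-z),\qquad
\phi_2(z)=\int_0^\infty t^{\rho-1}e^{-t^2/2-\sqrt2\,zt}\,dt.
\]
The function $\phi_2$ is strictly log-convex and vanishes at $+\infty$. It is of order $|z|^{\rho-1}e^{z^2}$ at $-\infty$. If $\tau_x$ is the hitting time of $x\le z$, then $E_ze^{-\rho\tau_x}=\phi_2(z)/\phi_2(x)$.

Let $\bar V(z)=E_z\int_0^\infty e^{-\rho t}Z_t^-\,dt$, which is at most $1/\rho+z^-$. Let $V_i^n$ be the value when at most $n$ purchases are allowed. We write $V_i^\infty=V_i$ and $\infty\pm1=\infty$.

\begin{lem}\label{dp}
For $0\le n\le\infty$, the functions $V^n_i$ are continuous on $\mathbb R\times[0,\infty)$ and nondecreasing in $y$ and $n$. They satisfy $0\le V^n_i\le\bar V$, and $V_i^n\to V_i$ locally uniformly. Moreover, $V^n_0=0$ if $n=0$ or $y\le k$, and, with $m=z-y$,
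\begin{align}
V_1^n(z,y)&=\sup_{\tau\le\tau_m}E_z\Big[-\int_0^\tau e^{-\rho t}Z_t\,dt+e^{-\rho\tau}V_0^n(Z_\tau,Z_\tau-m)\Big],\label{dp1}\\
V_0^{n+1}(z,y)&=\sup_\tau E_z\,e^{-\rho\tau}\big(V_1^n(Z_\tau,y-k)-k\big),\qquad y>k.\label{dp0}
\end{align}
\end{lem}

\begin{proof}
The bounds follow from (\ref{J}). Monotonicity holds because a trader with more equity, or more purchases left, can copy any strategy.

For finite $n$ we use induction. Each right-hand side is a one-dimensional stopping problem with a continuous reward of at most linear growth. By \cite{DK}, it is optimal to stop on first entering the set where value and reward agree. The value is also the supremum over exit times from bounded intervals, if in (\ref{dp0}) we replace the reward by its positive part and take it to be zero for $y\le k$.

Since $\phi_1$ and $\phi_2$ grow faster than linearly, restricting the endpoints to within distance $R$ of $z$ causes an error that vanishes locally uniformly as $R\to\infty$. The reward of an exit time is jointly continuous in $(z,y)$ and the two distances. Hence the value is continuous. The strong Markov property identifies the successive values with $V_1^n$ and $V_0^{n+1}$.

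If a strategy has $J\ge0$, then $k\sum_jEe^{-\rho\tau^b_j}\le\bar V(z)$. The time $\tau$ of its $(n+1)$st purchase therefore satisfies $Ee^{-\rho\tau}\le\bar V(z)/(k(n+1))$. Dropping all trades from $\tau$ on costs at most
\[
E\int_\tau^\infty e^{-\rho t}Z_t^-\,dt\le C(1+|z|)\big(Ee^{-\rho\tau}\big)^{1/2}.
\]
This proves locally uniform convergence. Monotone convergence gives (\ref{dp1}) and (\ref{dp0}) for $n=\infty$.
\end{proof}

It is convenient to divide all values by $\phi_2$. Define
\[
P=-\frac{\phi_2'}{\phi_2},\quad
\beta=-z-P,\quad
\gamma=-\frac z{\phi_2},\quad
\ell=\frac z{(1+\rho)\phi_2},\quad
u=\frac{\phi_1}{\phi_2},\quad
\omega=e^{-z^2}\phi_2^2 .
\]
Then $u$ increases from $0$ to $\infty$, $u'$ is a constant multiple of $1/\omega$, and
\begin{equation}\label{tr}
\frac{(\A-\rho)(\phi_2h)}{\phi_2}=\frac12h''+\beta h'
=\frac{(\omega h')'}{2\omega}=\frac{u'^2}2\,\frac{d^2h}{du^2}.
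\end{equation}

We call $(z,y)$, $y>0$, a \emph{sale point} of level $n$ if $V_1^n=V_0^n$ there, and a \emph{hold point} otherwise. For $n\ge1$ and $y>k$, it is a \emph{buy point} of level $n$ if $V_0^n(z,y)=V_1^{n-1}(z,y-k)-k$.

A flat trader moves along a line $y=\text{const}$. A long trader moves along a \emph{diagonal} $z-y=m$, on which we write
\[
h(z)=V_1^n(z,z-m)/\phi_2(z).
\]
The hold points on a diagonal form open intervals, the \emph{hold intervals}. Lemma~\ref{dp} and \cite{DK} give the following facts.

\begin{enumerate}
\item[(F1)] The function $V_0^n(\cdot,y)$ is $\rho$-excessive, so $V_0^n/\phi_2$ is nondecreasing in $z$. It solves $\A g=\rho g$ away from the buy points.

\item[(F2)] On each diagonal, $h+\ell$ is a concave function of $u$. It is affine in $u$ on each hold interval, that is,
\begin{equation}\label{hold}
\tfrac12h''+\beta h'+\gamma=0.
\end{equation}
Hold intervals are bounded above, because $C_1\phi_1+C_2\phi_2-z/(1+\rho)$ cannot stay bounded as $z\to\infty$.

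\item[(F3)] Let $(z,y)$ be a sale point. Suppose $\psi$ is $C^2$ and $\psi(z+\epsilon)\le V_0^n(z+\epsilon,y+\epsilon)$ for small $|\epsilon|$, with equality at $\epsilon=0$. Then $\psi/\phi_2$ touches $h$ from below. By concavity, $h$ is differentiable at $z$, and
\[
h'(z)=(\psi/\phi_2)'(z),\qquad (\A-\rho)\psi(z)-z\le0.
\]

\item[(F4)] If $(x,y)$ is a buy point of level $n$, then $(x,y-k)$ is a hold point of level $n-1$. Indeed, $V_1^{n-1}(x,y-k)=V_0^n(x,y)+k>V_0^{n-1}(x,y-k)$.
\end{enumerate}

The effect of shifting a trade will be governed by the function
\[
\theta(z,v)=\gamma'(z)+v\beta'(z).
\]

\begin{lem}\label{sign}
Each of the following functions has a strictly negative derivative at each of its zeros:
\begin{enumerate}
\item[(a)] $z\mapsto\theta(z,v)$ on $\mathbb R$, for a constant $v\ge0$;
\item[(b)] $z\mapsto\theta(z,v(z))$ on $(-\infty,s]$, where $v'=-2(\beta v+\gamma)$ and $v(s)\ge0$.
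\end{enumerate}
\end{lem}

\begin{proof}
The equation for $\phi_2$ gives $\beta'+\beta^2=z^2+2\rho-1$. Also $(\A-\rho)z=-(1+\rho)z$. Hence
\begin{equation}\label{id}
(\omega\beta')'=2z\omega,\qquad(\omega\gamma')'=2(1+\rho)z\omega/\phi_2 .
\end{equation}
Both $\omega\beta'$ and $\omega\gamma'$ vanish at $+\infty$. In particular,
\begin{equation}\label{beta}
\beta'(z)=-\frac2{\omega(z)}\int_z^\infty r\,\omega(r)\,dr,
\end{equation}
so $\beta'<0$ on $[0,\infty)$. Log-convexity gives $1+\beta'=-P'>0$.

Let $\kappa=(1+\rho)/\phi_2(0)$. By (\ref{id}), the derivative of $\omega(\gamma'-\kappa\beta')$ is $2z\omega\,((1+\rho)/\phi_2-\kappa)$, which is positive for $z\ne0$. Therefore $\gamma'<\kappa\beta'$ everywhere.

Put $\nu=1+v\phi_2(z)$, so that
\begin{equation}\label{th}
\phi_2\theta=-1-zP+(\nu-1)\beta'.
\end{equation}
In case (a), $\nu\ge1$. In case (b), $\nu'=(P+2z)\nu-P$, which is negative whenever $\nu=0$. Since $\nu(s)\ge1$, it follows that $\nu>0$ on $(-\infty,s]$.

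Consider a zero $z$ in either case. If $z\ge0$, then (\ref{th}) gives $\phi_2\theta=-zP+\nu\beta'-(1+\beta')<0$, which is impossible. Thus $d=-z$ is positive. Next, $v>-1/\phi_2(z)>-\kappa$ and $0=\theta<(\kappa+v)\beta'$, so $\beta'(z)>0$.

By (\ref{id}), at this zero $\phi_2\,\partial_z\theta=-2d(\nu+\rho)<0$. This proves (a).

In case (b) we must add the term $\beta'v'$. We obtain
\begin{equation}\label{der}
\frac{\phi_2}2\,\frac{d}{dz}\theta(z,v(z))=-(\nu-1)(d+\beta\beta')-(1+\rho+\beta')d .
\end{equation}
If $\nu\le1$, this is negative because $d+\beta\beta'=(1+\beta')d-P\beta'<(1+\beta')d$.

If $\nu>1$, it is enough to show that $d+\beta\beta'\ge0$, and we may assume $\beta=d-P<0$. Equation (\ref{th}) gives $dP<1$. Hence $d<1$ and $-\beta<(1-d^2)/d$. Since $\phi_2$ decreases, (\ref{beta}) gives
\[
\beta'(z)\le2\int_0^dr\,e^{d^2-r^2}dr=e^{d^2}-1 .
\]
Using $(1-d^2)e^{d^2}\le1$, we conclude that $-\beta\beta'\le(1-d^2)(e^{d^2}-1)/d\le d$.
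\end{proof}

The next two lemmas assume the following property, which will then be proved by induction:
\begin{equation}\tag{P$_n$}
V_0^n(z,y)=A^n(y)\phi_2(z)\quad\text{for all }z\ge0,\ y\ge0,
\end{equation}
for some function $A^n$. This function is necessarily nondecreasing.

Suppose $n\ge1$ and $y>k$. Buy at $z<0$ and hold until $Z$ reaches $0$ or the margin level $m=z+k-y$. This earns at least $(|z|-p|m|)/(1+\rho)-k$, where $p=\int_z^0e^{r^2}dr\big/\int_m^0e^{r^2}dr$. As $z\to-\infty$ we have $p\to0$, and so
\begin{equation}\label{grow}
V_0^n(z,y)\to\infty,\qquad V_0^n(z,y)/\phi_2(z)\to0 .
\end{equation}
Under (P$_n$) it follows that $A^n(y)>0$ and that
\[
x^n(y)=\min\{z:\ V_0^n(z,y)=A^n(y)\phi_2(z)\}
\]
is finite and nonpositive. By (F1), $V_0^n=A^n\phi_2$ for all $z\ge x^n(y)$. Also $(x^n(y),y)$ is a buy point, since otherwise this identity would extend further to the left. If $n=0$ or $y\le k$, we set $x^n(y)=-\infty$.

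\begin{lem}\label{sale}
Assume {\rm(P$_n$)}, and let $(z,y)$ be a sale point of level $n$. Then
\[
z>x^n(y),\qquad h'(z)\ge0,\qquad\theta(z,h'(z))<0 .
\]
\end{lem}

\begin{proof}
If $n=0$ or $y\le k$, apply (F3) with $\psi=0$. It gives $z\ge0$ and $h'(z)=0$, and then $\theta(z,0)<0$ by (\ref{th}).

Now let $n\ge1$ and $y>k$. For a buy point $(x,y)$ put
\[
G_x(\epsilon)=V_1^{n-1}(x+\epsilon,y-k+\epsilon)-k .
\]
Then $G_x(\epsilon)\le V_0^n(x+\epsilon,y+\epsilon)$, with equality at $\epsilon=0$. By (F4) and (F2), $G_x$ is smooth near $0$ and
\begin{equation}\label{G}
\tfrac12G_x''(0)-xG_x'(0)-\rho G_x(0)-x=\rho k>0 .
\end{equation}

\emph{Step 1: $z>x^n(y)$.} Suppose not. By (\ref{G}) and (F3), $(z,y)$ is not a buy point. So $z$ lies in a maximal interval $(z_1,z_2)$ free of buy points, with $z_2\le x^n(y)\le0$. Here $z_1>-\infty$. Otherwise $V_0^n(\cdot,y)$ would be a combination of $\phi_1$ and $\phi_2$ near $-\infty$, contrary to (\ref{grow}).

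For $y'$ near $y$, define the smooth function $\Psi(z',y')=c_1(y')\phi_1(z')+c_2(y')\phi_2(z')$ by the conditions
\[
\Psi(z_j+\epsilon,y+\epsilon)=G_{z_j}(\epsilon),\qquad j=1,2.
\]
By (F1), $\Psi(\cdot,y+\epsilon)\le V_0^n(\cdot,y+\epsilon)$ on $[z_1+\epsilon,z_2+\epsilon]$, with equality for $\epsilon=0$. Taking $\epsilon<0$ and using monotonicity in equity, we see that $g=\Psi_y(\cdot,y)$ is nonnegative on $(z_1,z_2)$.

Let $D=\partial_z+\partial_y$. On the line $y'=y$, consider
\[
H(z')=\big(\tfrac12D^2-z'D-\rho\big)\Psi-z'
=g'+\tfrac12\Psi_{yy}-z'(g+1).
\]
By (\ref{G}), $H(z_1)=H(z_2)=\rho k$. Both $g$ and $\Psi_{yy}$ are annihilated by $\A-\rho$. It follows that $(\A-\rho)g'=g'$ and $(\A-\rho)(z'g)=g'-z'g$. Therefore
\[
(\A-\rho)H=z'(g+1+\rho)<0\quad\text{on }(z_1,z_2).
\]
The maximum principle gives $H(z)>0$. This contradicts (F3), applied to the restriction of $\Psi$ to the diagonal through $(z,y)$.

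\emph{Step 2: the slope.} Let $x=x^n(y)<z$ and $F(\epsilon)=G_x(\epsilon)/\phi_2(x+\epsilon)$. Then $F(\epsilon)\le A^n(y+\epsilon)$ with equality at $0$, so $v=F'(0)\ge0$. By (F1), we may apply (F3) to $\psi(z+\epsilon)=F(\epsilon)\phi_2(z+\epsilon)$. This gives $h'(z)=v$. Combined with (\ref{tr}) and (\ref{G}), it also gives
\[
\tfrac12F''(0)+v\beta(z)+\gamma(z)\ \le\ 0\ <\ \tfrac12F''(0)+v\beta(x)+\gamma(x).
\]
Hence $\theta(\cdot,v)$, the derivative of $\gamma+v\beta$, is negative somewhere in $(x,z)$. By Lemma~\ref{sign}(a) it is negative at $z$.
\end{proof}

We now shift a whole trade. Assume (P$_n$), and let $(z_-,z_+)$ be a hold interval of level $n$ on the diagonal $m$. Put $y_\pm=z_\pm-m$. The upper end is a sale point. The lower end is either the margin level, in which case $y_-=0$, or a sale point.

Let $(z,y)$ be a point of this interval. Start instead from $(z+\epsilon,y)$, sell when the \emph{equity} leaves $(y_-,y_+)$, and continue optimally. By Lemma~\ref{sale}, $V_0^n(z_\pm+\epsilon,y_\pm)=A^n(y_\pm)\phi_2(z_\pm+\epsilon)$ for small $|\epsilon|$. Therefore
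\begin{equation}\label{shift}
V_1^n(z+\epsilon,y)\ge\phi_2(z+\epsilon)h_\epsilon(z),
\end{equation}
where
\[
\tfrac12h_\epsilon''+\beta(\cdot+\epsilon)h_\epsilon'+\gamma(\cdot+\epsilon)=0,\qquad h_\epsilon(z_\pm)=A^n(y_\pm).
\]
Equality holds in (\ref{shift}) at $\epsilon=0$. The derivative $\eta=\partial_\epsilon h_\epsilon|_{\epsilon=0}$ satisfies
\begin{equation}\label{eta}
\tfrac12\eta''+\beta\eta'+\theta(\cdot,h')=0,\qquad\eta(z_\pm)=0 .
\end{equation}
Differentiating (\ref{hold}) shows that $h'$ solves the same differential equation. Thus
\begin{equation}\label{chord}
\eta=h'-(\alpha_0+\alpha_1u),
\end{equation}
where $\alpha_0+\alpha_1u$ agrees with $h'$ at $z_-$ and $z_+$.

\begin{lem}\label{neg}
Assume {\rm(P$_n$)}, and let $z\in(z_-,z_+)$. If $y_->0$ or $z\ge0$, then $\eta(z)<0$.
\end{lem}

\begin{proof}
Extend $v=h'$ from $(z_-,z_+)$ to $(-\infty,z_+]$ as a solution of $v'=-2(\beta v+\gamma)$, and extend $\eta$ by (\ref{chord}). Write $\Theta=\theta(\cdot,v)$. We have $v(z_\pm)\ge0$. At a sale point this is Lemma~\ref{sale}, and at the margin level it holds because $h\ge0=h(m)$. In particular, Lemma~\ref{sign}(b) applies to $\Theta$.

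If $\Theta(z_-)\le0$, then $\Theta<0$ on $(z_-,z_+)$. By (\ref{tr}) and (\ref{eta}), $\eta$ is strictly convex in $u$ there, and hence negative. By Lemma~\ref{sale}, this covers the case $y_->0$.

It remains to treat $\Theta(z_-)>0$ and $z\ge0$. Suppose $\eta(z)\ge0$. Since $\Theta(z_+)<0$, there is a point $z_0\in(z_-,z_+)$ such that $\eta$ is strictly concave in $u$ on $(-\infty,z_0)$ and strictly convex on $(z_0,z_+)$. If $\eta'(z_-)\le0$, then $\eta$ would be negative on all of $(z_-,z_+)$. Hence $\eta'(z_-)>0$, and $\eta<0$ on $(-\infty,z_-)$ by concavity.

Since $(\omega v)'=-2\omega\gamma$, the function $\omega v$ decreases on the negative half-line and increases strictly on the positive one. At $-\infty$ we have $\omega\to\infty$, so $\liminf v\ge0$, while $u\to0$. Letting the argument tend to $-\infty$ in (\ref{chord}) gives $\alpha_0\ge0$.

Now $v(z)\ge\alpha_0+\alpha_1u(z)\ge0$, and
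\[
\frac{v(z)}{u(z)}\ge\frac{\alpha_0}{u(z)}+\alpha_1\ge\frac{\alpha_0}{u(z_+)}+\alpha_1=\frac{v(z_+)}{u(z_+)} .
\]
On the other hand, $v/u=\omega v/(\omega u)$. The numerator is nonnegative and strictly increasing on $[z,z_+]$. The denominator $(\omega u)(r)=e^{-r^2}\phi_1(r)\phi_2(r)$ is a constant multiple of the resolvent density on the diagonal,
\[
\int_0^\infty e^{-\rho t}\big(\pi(1-e^{-2t})\big)^{-1/2}e^{-r^2\tanh(t/2)}\,dt ,
\]
which decreases for $r\ge0$. So $v/u$ increases strictly on $[z,z_+]$, a contradiction.
\end{proof}

\begin{lem}\label{buy}
Property {\rm(P$_n$)} holds for $0\le n\le\infty$. If $(x,y)$ is a buy point of level $n+1$, then $x<0$, and the hold interval of $(x,y-k)$ extends down to the margin level.
\end{lem}

\begin{proof}
Assume (P$_n$), and let $(x,y)$ be a buy point of level $n+1$. By (\ref{shift}),
\begin{equation}\label{entry}
\frac{V_0^{n+1}(x+\epsilon,y)}{\phi_2(x+\epsilon)}\ge h_\epsilon(x)-\frac k{\phi_2(x+\epsilon)},
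\end{equation}
with equality at $\epsilon=0$. The left side is nondecreasing in $\epsilon$ by (F1). Taking $\epsilon<0$ gives $\eta(x)\ge(k/\phi_2)'(x)>0$. Both claims about $(x,y)$ now follow from Lemma~\ref{neg}.

In particular, $V_0^{n+1}(\cdot,y)$ is a bounded solution of $\A g=\rho g$ on $(0,\infty)$, which gives (P$_{n+1}$). Since (P$_0$) is trivial, (P$_n$) holds for every finite $n$. It passes to the limit by Lemma~\ref{dp}, and the first paragraph then applies with $n=\infty$.
\end{proof}

\section{The Optimal Rule}

From now on all points are of level $\infty$, and we write $A(y)$ and $x(y)$ for $A^\infty(y)$ and $x^\infty(y)$.

\begin{thm}\label{main}
Let $\rho,k>0$, $z\in\mathbb R$ and $y>k$, and let the trader start flat. An optimal strategy exists. Under every optimal strategy, almost surely, for every $j$ with $\tau^b_j<\infty$, the purchase is made below the mean, and
\[
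\text{either}\qquad Z_{\tau^s_j}>Z_{\tau^b_j}+k\qquad\text{or}\qquad\tau^s_j=\zeta .
\]
\end{thm}

\begin{proof}
We first prove existence. Concatenate optimal stopping times for (\ref{dp0}) and (\ref{dp1}), and make no further trades once the equity is at most $k$. For each $N$,
\[
V_0(z,y)=E\Big[\int_{[0,\tau^s_N]}e^{-\rho t}dY_t+e^{-\rho\tau^s_N}V_0(Z_{\tau^s_N},Y_{\tau^s_N})\Big].
\]
The right side is at most $\bar V(z)-k\sum_{j\le N}Ee^{-\rho\tau^b_j}$. Hence the trading times tend to infinity. The expectation of the last term is at most $E\int_{\tau^s_N}^\infty e^{-\rho t}Z_t^-dt$, which tends to zero. So the strategy is optimal.

Next, let $(x,y')$ be a buy point and $m=x+k-y'$. By Lemma~\ref{buy}, the hold interval containing $x$ is $(m,s)$ for some finite $s$. We claim that $s>x+k$. Buy at $x$, and let $\tau$ be the exit time from $(m,s)$. Then
\[
V_0(x,y')=E\Big[\rho\int_0^\tau e^{-\rho t}(Y_t-y')\,dt+e^{-\rho\tau}(Y_\tau-y')\Big]+Ee^{-\rho\tau}V_0(Z_\tau,Y_\tau).
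\]
If $s\le x+k$, then $Y_t<y'$ for $t<\tau$. The first expectation is then negative, and the second is at most $Ee^{-\rho\tau}V_0(Z_\tau,y')\le V_0(x,y')$. This is impossible. Thus every sale point on this diagonal has spread greater than $x+k$.

Finally, take any strategy. Applying (\ref{dp0}) and (\ref{dp1}) between successive trades, and using $V_0\ge0$, we get
\[
J\le V_0(z,y)-E\sum_j\big(e^{-\rho\tau^b_j}\Delta^b_j+e^{-\rho\tau^s_j}\Delta^s_j\big).
\]
Here $\Delta^b_j\ge0$ is the value of $V_0(Z,Y)-V_1(Z,Y-k)+k$ just before the $j$th purchase, and $\Delta^s_j\ge0$ is the value of $V_1-V_0$ at the $j$th sale. An optimal strategy therefore buys only at buy points and, before the margin call, sells only at sale points. The theorem follows from Lemma~\ref{buy} and the preceding paragraph.
\end{proof}

To describe the rule after many trades we need the problem without a margin call. Denote its value functions by $W_0(z)$ and $W_1(z)$. Results of the following kind are classical (see \cite{ZZ,ZJA}). We include a proof for the reward (\ref{J}).

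\begin{lem}\label{free}
There are $x_*<-\rho k$ and $s_*>0$, with $s_*-x_*>k$, such that it is optimal in the unconstrained problem to buy on $(-\infty,x_*]$ and sell on $[s_*,\infty)$. The difference $w=W_1-W_0$ is $C^1$. It equals $k$ on the first set and $0$ on the second. In between it decreases strictly and solves $(\A-\rho)w=z$. Moreover,
\begin{equation}\label{W}
(\A-\rho)W_0=(z+\rho k)1_{\{z<x_*\}},\qquad(\A-\rho)W_1-z=-z\,1_{\{z>s_*\}} .
\end{equation}
\end{lem}

\begin{proof}
For $s>0$, solve $(\A-\rho)w_s=z$ with $w_s(s)=w_s'(s)=0$. Then $p=w_s'+1/(1+\rho)$ solves $\A p=(1+\rho)p$, with $p(s)=1/(1+\rho)$ and $p'(s)=2s$. Write $p=c_1\tilde\phi_1+c_2\tilde\phi_2$, where the tilde means that $\rho$ is replaced by $1+\rho$. Then $c_1>0$, and $c_2$ has the sign of $\tilde\phi_1'(s)/\tilde\phi_1(s)-2(1+\rho)s$. This is positive at $0$ and negative for large $s$. Let $s_0$ be its first positive zero.

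For $0<s<s_0$, the function $p$ is positive. It first decreases from $+\infty$ and then increases. So there is a unique $x<s$ with $w_s'(x)=0$. We have $w_s''(x)<0$, and $-1<w_s'<0$ on $(x,s)$. The number $w_s(x)$ is continuous in $s$. It tends to $0$ as $s\downarrow0$. It tends to $\infty$ as $s\uparrow s_0$, because $p$ then approaches a multiple of $\tilde\phi_1$.

Choose $s=s_*$ so that $w_s(x)=k$, and set $x_*=x$. The bound on $w_s'$ gives $s_*-x_*>k$, and $w_s''(x_*)<0$ gives $x_*+\rho k<0$. Extend $w=w_{s_*}$ by constants outside $[x_*,s_*]$. The functions
\[
W_0(z)=-E_z\int_0^\infty e^{-\rho t}(Z_t+\rho k)1_{\{Z_t<x_*\}}dt,\qquad W_1=W_0+w
\]
satisfy (\ref{W}) and $0\le W_1-W_0\le k$. By It\^o's formula they dominate the reward of every strategy, with equality for the threshold rule.
\end{proof}

A constrained trader who follows this rule until the margin call loses at most $E\int_\zeta^\infty e^{-\rho t}Z_t^-dt$. Hence $V_i(\cdot,y)\uparrow W_i$ as $y\to\infty$. The convergence is locally uniform by Dini's theorem.

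A \emph{ladder} is a sequence $(x_j,s_j)_{j\ge1}$ with $x_j\le0$, $s_j>x_j+k$ and $x_{j+1}\le s_j$. Given $y>k$, put
\[
y_1=y,\qquad y_{j+1}=y_j+s_j-x_j-k,\qquad m_j=x_j+k-y_j .
\]
The associated rule makes its $j$th purchase when $Z$ falls to $x_j$, and sells when $Z$ leaves $(m_j,s_j)$. An exit at $m_j$ is the margin call. Define
\[
q_j=\frac{u(x_j)-u(m_j)}{u(s_j)-u(m_j)},\qquad
g_j=q_j\ell(s_j)+(1-q_j)\ell(m_j)-\ell(x_j)-\frac k{\phi_2(x_j)} .
\]

\begin{thm}\label{ladder}
Let $\rho,k>0$, $z\ge0$ and $y>k$. Then
\begin{equation}\label{series}
V_0(z,y)=\phi_2(z)\,\max_{\rm ladders}\ \sum_{j\ge1}q_1\cdots q_{j-1}\,g_j .
\end{equation}
There is a maximizing ladder with $x_j=x(y_j)$ and the following properties.
\begin{enumerate}
\item[(i)] There are functions $h_j=C_{1j}u+C_{2j}-\ell$ such that, with $\hat h_j=h_j-k/\phi_2$,
\begin{align*}
h_j(m_j)&=0,&\hat h_j'(x_j)&=q_jh_j'(s_j)+(1-q_j)h_j'(m_j),\\
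h_j(s_j)&=\hat h_{j+1}(x_{j+1}),&h_j'(s_j)&=\hat h_{j+1}'(x_{j+1}).
\end{align*}
\item[(ii)] $(x_j,s_j)\to(x_*,s_*)$ and $y_j/j\to s_*-x_*-k>0$.
\item[(iii)] Under the associated rule, $0<\Pr(\zeta=\infty)<1$.
\end{enumerate}
\end{thm}

\begin{proof}
Starting from $x_j$, the discounted probabilities of leaving $(m_j,s_j)$ at the top and at the bottom are $q_j\phi_2(x_j)/\phi_2(s_j)$ and $(1-q_j)\phi_2(x_j)/\phi_2(m_j)$. By Dynkin's formula, the $j$th trade is worth $\phi_2(x_j)g_j$ when it is opened. Also $Ee^{-\rho\tau^b_j}=q_1\cdots q_{j-1}\phi_2(z)/\phi_2(x_j)$. So the reward of any ladder is $\phi_2(z)$ times the series in (\ref{series}).

Now define a ladder recursively. Let $x_j=x(y_j)$, and let $s_j$ be the upper end of the hold interval of $(x_j,y_j-k)$. Its lower end is $m_j$ by Lemma~\ref{buy}. We have $s_j>x_j+k$ by the proof of Theorem~\ref{main}, and $s_j>x_{j+1}$ by Lemma~\ref{sale}. Since $V_0=A\phi_2$ to the right of $x(y_j)$, waiting for $x_j$ is optimal in (\ref{dp0}). The existence argument in Theorem~\ref{main} shows that this ladder is optimal.

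For (i), let $h_j$ be the function $h$ on $(m_j,s_j)$. The two equations for the values are immediate. The equation for $h_j'(s_j)$ is the identity $h'(z)=F'(0)$ from Step 2 of Lemma~\ref{sale}. At the buy point $(x_j,y_j)$, the right side of (\ref{entry}) is at most $A(y_j)$ and equals it at $\epsilon=0$. Its derivative therefore vanishes, and (\ref{chord}) gives the remaining equation.

For (ii), suppose first that $y_j\uparrow\bar y<\infty$. The equity then never exceeds $\bar y$, so $V_0(s_j,y_{j+1})\le\bar y-y_{j+1}\to0$. But $s_j<k+\bar y$, and so $V_0(s_j,y_{j+1})\ge A(y)\phi_2(k+\bar y)>0$. Hence $y_j\to\infty$ and $m_j\to-\infty$.

Thus $V_0(\cdot,y_j)\to W_0$, and $V_1\to W_1$ along the diagonals $m_j$, locally uniformly. It follows that $(\A-\rho)W_0=0$ on $(\liminf x_j,\infty)$ and $(\A-\rho)W_1=z$ on $(-\infty,\limsup s_j)$. By (\ref{W}), $\liminf x_j\ge x_*$ and $\limsup s_j\le s_*$. Conversely, $w=k$ at every limit point of $(x_j)$, and $w=0$ at every limit point of $(s_j)$. This proves (ii).

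For (iii), let $S(z)=\int_0^ze^{r^2}dr$. Then
\[
\Pr(\zeta=\infty)=\prod_j\Big(1-\frac{S(s_j)-S(x_j)}{S(s_j)-S(m_j)}\Big).
\]
Each factor lies in $(0,1)$. The product is positive because $x_j$ and $s_j$ are bounded while $m_j\to-\infty$ linearly.
\end{proof}

\begin{rem}
The equations in (i) take the place of the smooth-fit system of \cite{SZ}. No side inequalities have to be assumed for optimality. Part (iii) marks a difference between the two models: with a fixed level $M$, trading ends with probability one.
\end{rem}

\section{Small Discount Rates}

In this section $k$ is fixed and $\rho\to0$. Put $L=\sqrt{\log(1/\rho)}$, and recall that $S(d)\sim e^{d^2}/(2d)$ as $d\to\infty$. Positive constants $C$ and $c_0$ do not depend on $\rho$. We begin with three estimates.

First, $-e^{-z^2}\phi_2'(z)=2\rho\int_z^\infty e^{-r^2}\phi_2(r)\,dr$. This gives $P(z)\le2\sqrt\pi\,\rho e^{z^2}$, and then $-\phi_2'(z)\ge c_0\rho e^{z^2}\phi_2(0)$ for $z\le0$. Hence
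\begin{equation}\label{wait}
1+c_0\rho S(d)\le\frac{\phi_2(-d)}{\phi_2(0)}\le e^{C\rho S(d)},\qquad d\ge0 .
\end{equation}

Second, the thresholds $x_*$ and $s_*$ stay bounded. Indeed, $0\le w\le k$ implies $|E_z\int_0^\tau e^{-\rho t}Z_t\,dt|\le k$ for the exit time $\tau$ from any subinterval of $(x_*,s_*)$. For large $R$ this fails at the midpoints of $(-R,0)$ and $(0,R)$, uniformly in $\rho\le1$.

Along a convergent subsequence, the limit of $w$ has $w'=e^{z^2-s^2}-1$ between the limiting thresholds, where $s=\lim s_*$. Therefore $(x_*,s_*)\to(-\bar s,\bar s)$, where $\bar s$ is determined by
\begin{equation}\label{sbar}
k=\int_{-\bar s}^{\bar s}\big(1-e^{r^2-\bar s^2}\big)dr<\min\big\{2\bar s,\ \tfrac43\bar s^3\big\}.
\end{equation}
Trading between $\pm\bar s$ earns $2\bar s-k>0$ per cycle, so $c_0\le\rho W_0(0)\le C$. Also, $W_0$ and $W_1$ are nonincreasing and $1$-Lipschitz, because a change $\epsilon$ in $Z_0$ changes $Z_t$ by $\epsilon e^{-t}$.

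Third, for each $\epsilon>0$,
\begin{equation}\label{safe}
W_0(z)-V_0(z,y)\to0\quad\text{uniformly for }z\ge x_*,\ \ x_*+k-y\le-L-\epsilon .
\end{equation}
To see this, follow the unconstrained rule. Its margin levels satisfy $|m_j|\ge L+\epsilon+c_0(j-1)$. The $j$th trade ends in a margin call with probability at most $C/S(|m_j|)$, and the trader then forfeits $W_1(m_j)\le C/\rho+|m_j|$. The expected loss is $O(L^2e^{-2\epsilon L})$.

\begin{thm}\label{patient}
Fix $y>k$, put $c=y-k$, and let the trader start flat at $z=0$. As $\rho\to0$, every optimal ladder satisfies
\[
m_1=-L+o(1),\qquad
\Pr(\zeta<T)\ \sim\ 1-\frac{V_0(0,y)}{W_0(0)}\ \sim\ e^{c^2-2cL},
\]
where $T$ is an independent exponential time of rate $\rho$.
\end{thm}

\begin{proof}
Let $\delta=1-V_0(0,y)/W_0(0)$. Consider the strategy that buys at $c-L$, sells on leaving $(-L,k+1)$, and then continues optimally. By (\ref{wait}), the expected discount factor for the initial wait is $1-O(e^{-2cL}/L)$. The trade has mean duration $O(L)$ and discounted profit at least $-y$. It ends in a margin call with probability
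\[
\frac{S(k+1)+S(L-c)}{S(k+1)+S(L)}\sim e^{c^2-2cL}.
\]
Otherwise it leaves equity $L+k+1$, and by (\ref{safe}) the continuation value is at least $W_0(0)-C$. Since $\rho L=o(e^{-2cL})$,
\begin{equation}\label{up}
\delta\le(1+o(1))\,e^{c^2-2cL}.
\end{equation}

Now take an optimal ladder and write $x_1=-d$. By (\ref{wait}),
\[
(1-\delta)W_0(0)=V_0(0,y)\le\frac{W_0(0)+d}{1+c_0\rho S(d)} .
\]
Hence $\rho S(d)\le C(\delta+\rho)$. Together with (\ref{up}), this gives $d\le L-c+o(1)$. It also shows that the expected discount factor up to the first purchase tends to one.

An unconstrained trader can copy the ladder until $\zeta$ and then continue optimally. Since $Z_\zeta<0$, this gives $W_0(0)\ge V_0(0,y)+W_0(0)Ee^{-\rho\zeta}$. Thus $\Pr(\zeta<T)=Ee^{-\rho\zeta}\le\delta$.

For a lower bound, note that the first trade ends in a margin call if $Z$ leaves $I=(-d-c,-d+k)$ at the bottom. Given this event, the mean exit time is at most $\int_IG(r,r)\,dr$, where $G$ is the Green function of $I$. This is bounded, because
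\[
G(r,r)\le2e^{-r^2}\int_r^{k-d}e^{t^2}dt\le2(c+k)e^{k^2}.
\]
Discounting is therefore negligible, and
\[
\Pr(\zeta<T)\ge(1-o(1))\,\frac{S(d)-S(d-k)}{S(d+c)-S(d-k)} .
\]
Since $\delta\to0$, this forces $d\to\infty$. Consequently,
\[
(1-o(1))\,e^{-2cd-c^2}\le\Pr(\zeta<T)\le\delta\le(1+o(1))\,e^{c^2-2cL}.
\]
It follows that $d\ge L-c-o(1)$. So $d=L-c+o(1)$, the two outer terms are equivalent, and $m_1=-d-c=-L+o(1)$.
\end{proof}

\begin{rem}
In the original units, the first margin level is
\[
b-\sigma\sqrt{\log(a/\rho)/a}+o(1).
\]
This is an endogenous counterpart of the level $M$ in \cite{SZ}. A patient trader with less equity waits for a wider spread, by just enough to keep the margin call at the same level.
\end{rem}

Our last result shows that Theorem~\ref{main} does not extend to positions that the trader did not choose.

\begin{thm}\label{inherit}
Suppose $k^2\le3/4$, that is, $K\le\sqrt3\,\sigma/(4\sqrt a)$ in the original units. For all sufficiently small $\rho$ there is a hold point $(z,y)$, with $z<0$, whose hold interval has lower end $z_->z-y$. A trader who starts long there optimally keeps the position at first, and sells it with equity to spare if the spread falls to $z_-$.
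\end{thm}

\begin{proof}
By (\ref{sbar}), $\bar s>k$. Fix $\epsilon>0$ with $5\epsilon<\bar s-k$, and consider the diagonal $m=-L+\epsilon$. Its points with spread in $[-3\epsilon,-\epsilon]$ have equity at least $L-4\epsilon$. By (\ref{safe}), $V_0=W_0-o(1)$ at these points. Also $\A W_0=\rho W_0$ on this interval.

Start long at $z=-2\epsilon$ on this diagonal, and sell at the exit time $\tau$ from $(-3\epsilon,-\epsilon)$. This gives
\[
V_1(z,z-m)-V_0(z,z-m)\ge\epsilon\,E_z\int_0^\tau e^{-\rho t}dt-o(1),
\]
which is positive for small $\rho$. So $(z,z-m)$ is a hold point.

Suppose that its hold interval reaches $m$. By (\ref{W}), the difference $W_1-V_1$ along the diagonal is then a nonnegative solution of $\A g=\rho g$ on $(m,-2\epsilon)$. At $m$ it equals $W_1(m)\ge c_0/\rho$.

By (\ref{wait}), $\phi_2/\phi_2(0)\to1$ uniformly on $[-L,0]$. Since $u'$ is proportional to $e^{z^2}/\phi_2^2$, the discounted probability of reaching $m$ before $-2\epsilon$, starting from $-3\epsilon$, is at least $c_0/S(L-\epsilon)$. At the spread $-3\epsilon$ we therefore have
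\[
W_1-V_1\ge\frac{c_0}{\rho\,S(L-\epsilon)}\to\infty .
\]
But at the same point $W_1-V_1\le W_0+k-V_0=k+o(1)$. This is a contradiction.
\end{proof}

\section{Conclusion}

We have determined how a risk-neutral trader should handle losses on one unit of an Ornstein--Uhlenbeck spread when the loss limit is a margin call on her account. If she starts flat, she controls the risk through her buying and profit-taking levels, and she never realizes a loss voluntarily. This reduces the two-dimensional switching problem to a deterministic one when the spread starts at or above its mean. Voluntary stop-losses can be optimal, but only for positions that she would not have opened.

The proofs use the linear drift, the indivisible long position and the linear reward. We have not shown that the optimal ladder is unique. It remains open which risk-averse utilities preserve Theorem~\ref{main}, and what happens when long and short positions draw on the same account.

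\begin{thebibliography}{99}

\bibitem{BB} R. Baviera and T. Santagostino Baldi, Stop-loss and leverage in optimal statistical arbitrage with an application to energy market, arXiv:1706.07021.

\bibitem{CL} R. Carmona and M. Ludkovski, Pricing asset scheduling flexibility using optimal switching, \emph{Appl. Math. Finance} 15 (2008).

\bibitem{DK} S. Dayanik and I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, \emph{Stochastic Process. Appl.} 107 (2003).

\bibitem{ELT} E. Ekstr\"om, C. Lindberg and J. Tysk, Optimal liquidation of a pairs trade, in \emph{Advanced Mathematical Methods for Finance}, Springer, 2011.

\bibitem{GGR} E. Gatev, W. N. Goetzmann and K. G. Rouwenhorst, Pairs trading: performance of a relative-value arbitrage rule, \emph{Rev. Financial Studies} 19 (2006).

\bibitem{KL} K. M. Kaminski and A. W. Lo, When do stop-loss rules stop losses?, \emph{J. Financial Markets} 18 (2014).

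\bibitem{LLW} S. Larsson, C. Lindberg and M. Warfheimer, Optimal closing of a pair trade with a model containing jumps, arXiv:1004.2947.

\bibitem{LL} T. Leung and X. Li, Optimal mean reversion trading with transaction costs and stop-loss exit, \emph{Int. J. Theor. Appl. Finance} 18 (2015); arXiv:1411.5062.

\bibitem{LP} A. Lipton and M. L\'opez de Prado, A closed-form solution for optimal mean-reverting trading strategies, arXiv:2003.10502.

\bibitem{LiuL} J. Liu and F. A. Longstaff, Losing money on arbitrage: optimal dynamic portfolio choice in markets with arbitrage opportunities, \emph{Rev. Financial Studies} 17 (2004).

\bibitem{LWZ} R. Liu, Z. Wu and Q. Zhang, Pairs-trading under geometric Brownian motions: an optimal strategy with cutting losses, \emph{Automatica} 115 (2020).

\bibitem{MSV} A. Mandelbaum, L. A. Shepp and R. J. Vanderbei, Optimal switching between a pair of Brownian motions, \emph{Ann. Probab.} 18 (1990).

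\bibitem{NP} M.-M. Ngo and H. Pham, Optimal switching for pairs trading rule: a viscosity solutions approach, arXiv:1412.7649.

\bibitem{RS} R. Radner and L. Shepp, Risk vs.\ profit potential: a model for corporate strategy, \emph{J. Econom. Dynam. Control} 20 (1996).

\bibitem{SV} A. Shleifer and R. W. Vishny, The limits of arbitrage, \emph{J. Finance} 52 (1997).

\bibitem{SZ} Q. Song and Q. Zhang, An optimal pairs-trading rule, \emph{Automatica} 49 (2013); arXiv:1302.6120.

\bibitem{X} W. Xiong, Convergence trading with wealth effects: an amplification mechanism in financial markets, \emph{J. Financial Economics} 62 (2001).

\bibitem{ZJA} M. Zervos, T. C. Johnson and F. Alazemi, Buy-low and sell-high investment strategies, \emph{Math. Finance} 23 (2013).

\bibitem{ZZ} H. Zhang and Q. Zhang, Trading a mean-reverting asset: buy low and sell high, \emph{Automatica} 44 (2008).

\end{thebibliography}

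\end{document}
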